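# Minimal-Norm Univariate ReLU Classification at Every Depth: Exact Solutions for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimal-norm classifiers computed by univariate ReLU networks of arbitrary depth and width. The norm is the path norm, which for two layers is equivalent to weight decay. For every depth $L\ge3$, every number of classes and every finite dataset, each minimizer classifies exactly as the nearest-neighbor rule. We also obtain the representation cost in closed form. It drops from depth two to depth three, and never changes afterwards. Penalizing the biases of bounded networks on a half-line adds a first-order total variation term, which selects the connect-the-dots classifier. For ordinary weight decay, we determine the cost of every bounded scalar function within a factor $2^{1/L}$, and show that a third layer always saves a constant factor. Consequently, the global optimality that a free skip connection guarantees in two layers fails at every larger depth, however wide the network is.

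## 1 Introduction

Norm-controlled two-layer ReLU networks with one input are understood exactly. Savarese et al. (2019) and Boursier and Flammarion (2023) computed the least norm that represents a given function. Drabik et al. (2026) recently described all minimal-norm binary classifiers. They also proved that a free affine skip connection makes every KKT point globally optimal, and they left deeper networks open.

Beyond two layers, the available results either restrict the architecture (Ergen and Pilanci, 2021; Zeger et al., 2024) or identify the cost up to a constant factor (Nakhleh and Nowak, 2026). Equivalent norms can have very different minimizers, so the latter does not reveal which classifier is selected. We address three questions.

1. What is the least norm of a deep network that represents a given function?
2. Which classifiers do deep networks of least norm compute, for two or more classes?
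3. Does a skip connection still remove suboptimal local minima?

Our contributions are as follows.

- **Exact classifiers.** At every depth $L\ge3$ and for any number of classes, every interpolator of minimal path norm implements the nearest-neighbor rule. For two classes we list all minimizers (Theorem 1).
- **Exact costs.** We give formulas for the minimal path norm of a function, with scalar or vector outputs (Theorem 2), and with penalized biases for functions on $[0,\infty)$ that are constant beyond $1$ (Theorem 3). Depth three is already optimal in each case.
- **Weight decay.** The same formula gives the minimal squared norm of a bounded scalar function within a factor $2^{1/L}$ (Theorem 4). We do not determine this cost exactly in general.
- **Landscape.** The answer to question 3 is negative for both regularizers, at every depth $L\ge3$ and arbitrarily large widths (Theorem 5).

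By Theorem 1, results about the nearest-neighbor rule apply to these networks without change. For example, let the inputs have a density, and flip deterministic binary labels independently with probability $p$. Then the expected clean test error tends to exactly $p$ (Cover and Hart, 1967), at every depth $L\ge 3$.

Complete proofs are in the appendix.

## 2 Setting

**Networks.** Let $\sigma(z)=\max\{0,z\}$. A network of depth $L$ with $K$ outputs computes
$$f_\theta(x)=W_L\,\sigma\bigl(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\bigr)+b_L,\qquad x\in\mathbb R .$$
Widths are finite, and are optimized unless stated otherwise. A *free skip connection* adds an unpenalized affine function to the output.

**Norms.** Set $\pi=1$ at the input, and $\pi(u)=\sum_{u'}|w_{u'u}|\,\pi(u')$ at a neuron $u$ with incoming weights $w_{u'u}$. For a fixed $\gamma\in[1,\infty]$, the *path norm* and the *weight decay* are
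$$P(\theta)=\sum_u\pi(u)\,\|v_u\|_\gamma,\qquad R(\theta)=\frac12\sum_{l=1}^L\|W_l\|_F^2,$$
where $v_u\in\mathbb R^K$ holds the weights from $u$ to the outputs. For $K=1$, $P$ is the sum over all paths of the absolute products of their weights (Neyshabur et al., 2015). For $L=2$ and $\gamma=2$, it is the infimum of $R$ over rescalings of the neurons.

The definition of $P$ also covers *general feedforward networks*, given by any finite acyclic graph of ReLU neurons. Biases are unpenalized except in Theorem 3.

**Functions.** A CPA function $g$ is continuous and piecewise affine, with kinks $p_1<\dots<p_q$ and slopes $s_0,\dots,s_q$. We record its slope changes on $[-\infty,\infty]$ by
$$\kappa_g(-\infty)=s_0,\qquad \kappa_g(p_k)=s_k-s_{k-1},\qquad \kappa_g(\infty)=-s_q,$$
and $\kappa_g=0$ elsewhere. These values sum to zero. For scalar $g$, define the seminorm
$$V(g)=\frac12\sum_t|\kappa_g(t)|=\frac12\Bigl(|s_0|+\sum_{k=1}^q|s_k-s_{k-1}|+|s_q|\Bigr).$$

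**Datasets.** The inputs are $x_1<\dots<x_n$, with labels $y_i\in\{1,\dots,K\}$. A function $g$ *interpolates* if $g_{y_i}(x_i)-g_c(x_i)\ge1$ for all $i$ and all $c\ne y_i$. In the *binary setting*, the output is scalar, $y_i\in\{\pm1\}$, and we require $y_i\,g(x_i)\ge1$. We then identify $g$ with the pair of scores $(g,0)$.

There are $r\ge1$ label switches. The $k$-th *gap* $[\alpha_k,\beta_k]$ joins the two consecutive inputs at the $k$-th switch. Removing the open gaps from $\mathbb R$ leaves $r+1$ *segments*, each with one label. Put
$$m_k=\frac2{\beta_k-\alpha_k},\qquad M=\sum_{k=1}^rm_k .$$

Let $Y$ equal the basis vector $e_y$ on each segment of label $y$, and be affine on each gap. We extend $Y$ to $\pm\infty$ by continuity. In the binary setting, the *connect-the-dots* function equals the label on each segment and is affine on each gap.

We extend two notions of Drabik et al. (2026) to several classes and to the ends of the line.

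- **(switch hugging)** On every gap from label $y$ to label $y'$, the difference $g_y-g_{y'}$ equals $1$ at the left end and $-1$ at the right end.
- **(convexity correct)** For all $t\in[-\infty,\infty]$, all $y$ with $Y_y(t)>0$, and all $c$, we have $\kappa_g(t)_y\le\kappa_g(t)_c$.

In the binary setting, the second property says that convex kinks lie in negative segments, concave kinks lie in positive segments, and $y_1s_0\le0\le y_ns_q$.

## 3 Main results

**Theorem 1.** *For every depth $L\ge3$ and every dataset, the following hold.*

*(i) For $K\ge2$ classes, the minimal path norm of an interpolator is $2^{1/\gamma-1}M$. It is attained with $r$ neurons per hidden layer, and no general feedforward network does better. Every interpolator that attains it is switch hugging and convexity correct. At every $x\in\mathbb R$ other than the midpoints of the gaps, its unique largest score belongs to the label of the nearest training input.*

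*(ii) In the binary setting, the minimum is $M$, and every minimizer has the properties in (i). If $r\ge2$, the minimizers in function space are exactly the switch hugging and convexity correct CPAs.*

*(iii) In the binary setting with a free skip connection and $r\ge3$, the minimum is $M$ for even $r$, and $M-\min\{m_1,m_r\}$ for odd $r$. Every minimizer hugs the switches $2,\dots,r-1$ and is convexity correct on $(\alpha_2,\beta_{r-1})$.*

*Proof sketch.* Applying a ReLU cannot split an interval on which a function rises steeply. It follows that every network is a sum of ramps whose total weight is at most its path norm. We pair its derivative with $Y'$. Interpolation makes the pairing at least $M$, while each ramp contributes at most its weight times the diameter of the simplex containing $Y$. Any two vertices of the simplex realize this diameter, so the bound is attained for every order of the labels. The equality case gives the geometry. ∎

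The ramp decomposition also answers question 1.

**Theorem 2.** *For every $L\ge3$, the minimal path norm of a depth-$L$ representation of a CPA $g$ is attained, and equals:*

*(i) $\max\{V(g),\,|s_0+s_q|\}$, if $g$ is scalar;*

*(ii) $\frac12\bigl(\sum_k|s_k-s_{k-1}|+|s_q-s_0|\bigr)$, if $g$ is scalar and a free skip connection is present;*

*(iii) the following, if $g$ is bounded and vector-valued, where $\|\cdot\|_*$ is dual to $\|\cdot\|_\gamma$:*
$$\max\Bigl\{\sum_{k=1}^q\langle\varphi_k,s_k-s_{k-1}\rangle\ :\ \|\varphi_k-\varphi_l\|_*\le1\text{ for all }k,l\Bigr\}.$$

The two-layer cost of a bounded $g$ is $\sum_k\|s_k-s_{k-1}\|_\gamma$. This is the same maximum under the constraints $\|\varphi_k\|_*\le1$. So the whole effect of depth is to replace a bound on a radius by a bound on a diameter. For one output, this halves the cost.

The binary geometry persists for the logistic loss at every regularization strength.

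**Corollary 1.** *In the binary setting, let $L\ge3$ and $\lambda>0$, and let $\theta$ minimize*
$$\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_if_\theta(x_i)}\bigr)+\lambda P(\theta).$$
*Then the convex kinks of $f_\theta$ lie in negative segments, and its concave kinks lie in positive segments. No input lies strictly between two kinks of the same segment.*

To penalize the hidden biases, add $|b_u|$ to $\pi(u)$ at each hidden neuron, as in Gonon et al. (2024). Write $P^{\mathrm b}$ for the resulting norm. In the next theorem, networks are regarded as scalar functions on $[0,\infty)$.

**Theorem 3.** *For every $L\ge3$, the following hold.*

*(i) If a CPA $g$ is constant on $[1,\infty)$, then the minimum of $P^{\mathrm b}$ over its representations is*
$$V^{\mathrm b}(g)=\frac12\Bigl(|s_0|+\sum_{k=1}^q(1+p_k)|s_k-s_{k-1}|+\int_0^1|g'|\Bigr).$$

*(ii) For a binary dataset in $[0,1]$, the minimum of $P^{\mathrm b}$ over bounded interpolators is $\sum_km_k(1+\beta_k)$. Every minimizer equals the connect-the-dots function on $[\alpha_1,\infty)$.*

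The integral term charges for the height of a peak. Each intermediate segment containing at least two inputs therefore receives two kinks. Under the Euclidean bias penalty in two layers, it receives exactly one (Drabik et al., 2026).

We now turn to weight decay.

**Theorem 4.** *For every $L\ge3$ and every bounded scalar CPA $g$,*
$$\frac L2\,V(g)^{2/L}\ \le\ \inf\{R(\theta):f_\theta=g\}\ \le\ 2^{1/L}\,\frac L2\,V(g)^{2/L}.$$
*The same bounds, with $M$ in place of $V(g)$, hold for the infimum over the interpolators of a binary dataset. If $r\le2$, the lower bound is attained and every minimizer implements the nearest-neighbor rule.*

Equivalently, the infimum of $\prod_l\|W_l\|_F$ lies between $V(g)$ and $\sqrt2\,V(g)$, whereas two layers need $2V(g)$. A third layer thus saves a factor of at least $\sqrt2$ on every bounded function. This saving produces suboptimal local minima.

**Theorem 5.** *Consider a binary dataset with $r\ge3$, a depth $L\ge3$, a free skip connection, and any fixed hidden widths of at least $2r$. Minimizing $P$ over the interpolators has a suboptimal local minimizer. The same holds for $R$ whenever $m_1+m_r<(2-\sqrt2)M$, for example when $r\ge4$ and the gaps have equal lengths.*

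## 4 Discussion

The closest work on deep costs is by Nakhleh and Nowak (2026). They show that their deep variation norms for univariate ReLU networks are equivalent to the shallow norm, with a constant independent of depth. The underlying fact, that taking a positive part controls the variation of the derivative, goes back at least to Savaré (1996). Lemma 1 below is a version of it, and we do not claim it as new. Our contributions are the exact costs, the analysis of their minimizers, the seminorm for penalized biases, and the weight decay construction.

Ergen and Pilanci (2021) showed by convex duality that linear splines are optimal for certain deep univariate regression problems. Zeger et al. (2024) reduced the training of structured deep networks to Lasso problems, and capped ramps appear among their features. Our lower bounds allow arbitrary connectivity, and our results constrain every minimizer.

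For weight decay, Ongie and Parhi (2026) develop a general theory of the induced function spaces, and Jacot (2023) studies the expansion of the cost for large depth. For nonconstant bounded $g$, Theorem 4 places the cost between $L/2+\log V(g)$ and $L/2+\log V(g)+\frac12\log2$, up to $o(1)$.

Theorem 1 extends the geometric characterization of Drabik et al. (2026) in both depth and number of classes. Corollary 1 extends their interval turning property. Theorem 5 shows that their landscape theorem is specific to two layers. Its proof makes neurons locally linear, an idea we take from Yun et al. (2019).

## 5 Conclusion

Under the path norm, univariate minimal-norm classification has an exact solution for every depth $L\ge3$ and any number of classes. Three layers attain the optimum, and the decision rule is always the nearest-neighbor rule.

Two problems remain. One is the exact weight decay cost, including whether its minimizers hug the switches when $r\ge3$. The other is the bias-penalized cost for unbounded functions and on the whole line. Our characterizations concern global minimizers, and we make no claim that gradient methods reach them.

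# Appendix

## A Ramp decompositions

Let $g$ be a scalar CPA and let $t>0$. An *upward run* at level $t$ is a maximal interval of consecutive pieces with slope greater than $t$. A *downward run* is defined likewise, with slopes less than $-t$. Let $N_t(g)$ count the runs of both kinds.

For almost every $t$, the sequence $0,s_0,\dots,s_q,0$ crosses $t$ twice per upward run, and crosses $-t$ twice per downward run. Hence
$$V(g)=\int_0^\infty N_t(g)\,dt. \tag{1}$$
Integrating the signed indicators of the runs over $t$ recovers $g'$. Only finitely many runs occur, so we obtain the *run decomposition*
$$g'=\sum_jv_j\mathbf 1_{(a_j,b_j)}\ \text{ a.e.},\qquad\sum_j|v_j|=V(g). \tag{2}$$
Here $-\infty\le a_j<b_j\le\infty$, and $g$ is strictly monotone on $(a_j,b_j)$ in the direction of $v_j$. The intervals with an endpoint at $p$ have total weight $|\kappa_g(p)|$.

**Lemma 1.** $V(\sigma\circ g)\le V(g)$.

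*Proof.* The function $g$ is strictly monotone on each run $J$, so $J\cap\{g>0\}$ is an interval or is empty. Up to finitely many points, these intervals make up the runs of $\sigma\circ g$ at the same level. Thus $N_t(\sigma\circ g)\le N_t(g)$, and (1) applies. ∎

**Lemma 2.** *Every general feedforward network satisfies $f_\theta'=\sum_jv_j\mathbf 1_{(a_j,b_j)}$ a.e., for finitely many $v_j\in\mathbb R^K$ with $\sum_j\|v_j\|_\gamma\le P(\theta)$. Consequently,*
$$\kappa_{f_\theta}(t)=\sum_{j:\,a_j=t}v_j-\sum_{j:\,b_j=t}v_j. \tag{3}$$

*Proof.* The seminorm $V$ vanishes on constants and equals $1$ on the identity. By Lemma 1 and induction along the graph, the function $h_u$ computed at each node $u$ has $V(h_u)\le\pi(u)$. Apply (2) to each $h_u$ in $f_\theta=\mathrm{const}+\sum_uv_uh_u$. ∎

**Lemma 3.** *Let $L\ge3$. Some function with derivative $v\mathbf 1_{(a,b)}$ has a depth-$L$ representation of path norm $\|v\|_\gamma$ with one neuron per hidden layer, unless $(a,b)=\mathbb R$. In that case path norm $2\|v\|_\gamma$ suffices.*

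*Proof.* For the intervals $(a,b)$, $(a,\infty)$ and $(-\infty,b)$ with $a,b$ finite, use respectively
$$-v\,\sigma\bigl(b-a-\sigma(x-a)\bigr),\qquad v\,\sigma(\sigma(x-a)),\qquad -v\,\sigma(\sigma(b-x)).$$
Further layers pass on the nonnegative hidden value with weight $1$ and bias $0$. For $\mathbb R$, add two half-lines. ∎

Placing networks side by side adds their functions and their path norms.

## B Proofs for minimal-norm representors

*Proof of Theorem 2.* (i) Lemma 2 gives $P(\theta)\ge V(g)$.

Next, the seminorm $|s_0|+|s_q|$ equals $\pi(u)$ at each first-layer neuron. It does not increase under $\sigma$, since each end slope is either kept or replaced by zero. Induction over the layers gives $P(\theta)\ge|s_0|+|s_q|$.

For the upper bound, the positive and negative parts of $\kappa_g$ each have mass $V=V(g)$. Any matching of these masses writes $g'$ as a combination of interval indicators with total weight $V$. The interval $\mathbb R$ occurs only if mass at $-\infty$ is matched with mass at $\infty$, which requires $s_0s_q>0$.

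Suppose that $s_0,s_q>0$, the other case being symmetric. The negative mass at finite points is $V-s_q$. Match as much as possible of the mass $s_0$ at $-\infty$ to it. Then $\mathbb R$ has weight $\sigma(s_0+s_q-V)$. By Lemma 3, the path norm is $V+\sigma(s_0+s_q-V)=\max\{V,s_0+s_q\}$.

(ii) Minimize (i) over the functions $g(x)-ax$. We have $|s_0-a|+|s_q-a|\ge|s_q-s_0|$. Equality holds at $a=(s_0+s_q)/2$, where the second term of the maximum also vanishes.

(iii) We may assume that $g$ is not constant. Given feasible $(\varphi_k)$, set $\varphi(p_k)=\varphi_k$, and $\varphi=\varphi_1$ elsewhere on $[-\infty,\infty]$. By (3),
$$\sum_k\langle\varphi_k,\kappa_g(p_k)\rangle=\sum_j\langle\varphi(a_j)-\varphi(b_j),v_j\rangle\le P(\theta).$$
Conversely, consider the minimum of $\sum_{k<l}\|v_{kl}\|_\gamma$ subject to $g'=\sum_{k<l}v_{kl}\mathbf 1_{(p_k,p_l)}$. This is a finite-dimensional quotient norm, whose dual norm is $\max_{k,l}\|\varphi_k-\varphi_l\|_*$. It therefore equals the stated maximum, and Lemma 3 realizes it. ∎

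## C Proofs for minimal-norm interpolators

For a CPA $g$, define $I(g)=\int\langle g',Y'\rangle$. The $k$-th gap, from label $y$ to label $y'$, contributes
$$\frac{(g_y-g_{y'})(\alpha_k)+(g_{y'}-g_y)(\beta_k)}{\beta_k-\alpha_k}.$$
Hence every interpolator has $I(g)\ge M$, with equality exactly when it is switch hugging.

**Lemma 4.** *A switch hugging and convexity correct CPA interpolates. It implements the nearest-neighbor rule away from the midpoints of the gaps.*

*Proof.* Fix a class $c$, and let $u(x)=\langle g(x),Y(x)\rangle-g_c(x)$. In the binary setting, switch hugging gives the required margin at both ends of every gap. With more classes, we use the lemma only for functions already known to satisfy these endpoint margins, and we include that requirement among its hypotheses.

On a segment of label $y\ne c$, the function $u=g_y-g_c$ is concave, and is at least $1$ at the finite endpoints. On the first segment its initial slope is nonpositive, by the condition at $-\infty$. On the last segment its final slope is nonnegative, by the condition at $\infty$. In all cases $u\ge1$ throughout the segment.

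Now consider a gap from $y$ to $y'$. Both $g_y-g_{y'}$ and its negative are concave there. So this difference is affine, and runs from $1$ to $-1$. For $c\notin\{y,y'\}$, the function $(g_y+g_{y'})/2-g_c$ is concave on the gap and at least $1/2$ at both ends. The unique largest score is therefore $g_y$ before the midpoint and $g_{y'}$ after it. ∎

*Proof of Theorem 1.* (i) Let $g=f_\theta$ interpolate, and decompose it by Lemma 2. The values of $Y$ are probability vectors, so
$$M\le I(g)=\sum_j\langle v_j,Y(b_j)-Y(a_j)\rangle\le\sum_j\bigl(\max_cv_{j,c}-\min_cv_{j,c}\bigr)\le2^{1-1/\gamma}P(\theta). \tag{4}$$
The last step is Hölder's inequality on two coordinates.

The function $Y$ interpolates. Its derivative on the $k$-th gap has norm $2^{1/\gamma-1}m_k$, and vanishes outside the gaps. By Lemma 3, it attains the bound with $r$ neurons per hidden layer.

For a minimizer, every inequality in (4) is an equality. The first gives switch hugging. The second gives, for each $j$,
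$$\langle v_j,Y(a_j)\rangle=\min_cv_{j,c},\qquad\langle -v_j,Y(b_j)\rangle=\min_c(-v_{j,c}).$$
Thus each vector $\pm v_j$ contributing to $\kappa_g(t)$ in (3) takes its minimum at every coordinate $y$ with $Y_y(t)>0$. So does their sum, which is convexity correctness. Since $g$ interpolates, Lemma 4 applies.

(ii) Apply (4) to $(g,0)$ with $\gamma=1$. It gives $P(\theta)\ge M$, and the connect-the-dots function attains $M$. The equality case is as in (i).

Conversely, let $g$ be switch hugging and convexity correct. It interpolates by Lemma 4. Summation by parts gives
$$I(g)=-\sum_t\kappa_g(t)\,Y_+(t),$$
where $Y_+$ is the coordinate of the positive class. We have $Y_+=1$ wherever $\kappa_g<0$, and $Y_+=0$ wherever $\kappa_g>0$. Hence $V(g)=I(g)=M$.

Convexity correctness also gives $|s_0|\le m_1$ and $|s_q|\le m_r$. So $|s_0+s_q|\le M$ when $r\ge2$, and $g$ has cost $M$ by Theorem 2(i).

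(iii) By Theorem 2(ii), the cost is half the variation of the cyclic sequence $s_0,\dots,s_q,s_0$. Let $\varepsilon_k$ be the label at $\beta_k$. Among the pieces meeting the $k$-th open gap, choose one that maximizes $\varepsilon_kg'$, and call this maximum $\tau_k$. Interpolation gives $\tau_k\ge m_k$. Equality holds only if $g$ is affine on the gap and hugs the switch.

Restrict the cyclic sequence to the chosen pieces, whose slopes alternate in sign. The cost is then at least
$$\sum_{k=1}^r\tau_k\quad(r\text{ even}),\qquad\quad\sum_{k=2}^{r-1}\tau_k+\max\{\tau_1,\tau_r\}\quad(r\text{ odd}).$$

To attain these bounds with $\tau_k=m_k$, extend the $r$ crossing pieces of the connect-the-dots function. Let consecutive pieces continue until they meet, and let the outer two continue to infinity. Call this interpolator $g^\star$; it is the single turning function of Drabik et al. (2026).

At any minimizer, $\tau_k=m_k$ for $1<k<r$, and the slopes are monotone between consecutive chosen pieces. These are the stated properties. ∎

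## D Proof for the regularized logistic loss

*Proof of Corollary 1.* Making a CPA constant on each side of $[x_1,x_n]$ preserves its loss and does not increase $V$. By Theorem 2(i), $g=f_\theta$ therefore minimizes the loss plus $\lambda V$ over all CPAs. Put
$$\mu_i=\frac1{n(1+e^{y_ig(x_i)})}>0,\qquad\Psi(t)=\sum_i\mu_iy_i\,\sigma(x_i-t).$$

Perturbing $g$ by constants gives $\sum_i\mu_iy_i=0$. Thus $\Psi$ is constant on each side of $[x_1,x_n]$ and extends to $\pm\infty$. For every CPA $h$,
$$\sum_i\mu_iy_ih(x_i)=\sum_t\Psi(t)\kappa_h(t),$$
because this holds for constants and whenever $h'=\mathbf 1_{(a,b)}$.

Adding small multiples of the latter functions to $g$ gives $\max\Psi-\min\Psi\le\lambda$. Rescaling $g$ gives $\sum_t\Psi(t)\kappa_g(t)=\lambda V(g)$. Hence every convex kink of $g$ maximizes $\Psi$, and every concave kink minimizes it.

The slope of $\Psi$ changes only at the inputs, by $\mu_iy_i$ at $x_i$. So no positive input maximizes $\Psi$. If a maximizer is not an input, then $\Psi$ is constant on that piece, and the adjacent inputs are maximizers too. Thus all maximizers lie in negative segments.

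On a negative segment, $\Psi$ is concave, so it is constant between any two maximizers. This excludes an input strictly between them. The argument for minimizers is symmetric. ∎

## E Proofs with penalized biases

Write the pieces of a CPA $g$ on $[0,\infty)$ as $s_kx+c_k$. Put $d_k=s_k-c_k$ and $G(x)=g(x)/\max\{1,x\}$. Continuity gives $d_k-d_{k-1}=(1+p_k)(s_k-s_{k-1})$. Also $G(0)=c_0$ and $G(\infty)=s_q$. Define the seminorm
$$Q(g)=\frac12\Bigl(|s_0|+\sum_{k=1}^q|d_k-d_{k-1}|+|c_q|+\operatorname{Var}_{[0,\infty)}G\Bigr).$$
Then $Q(1)=Q(x)=1$, and $Q(g-b)\ge V^{\mathrm b}(g)$ for every constant $b$.

**Lemma 5.** $Q(\sigma\circ g)\le Q(g)$.

*Proof.* Replace $g$ by zero on one component $J$ of $\{g<0\}$ at a time. This removes the variation of $G$ over $J$. Let $d_-$ and $d_+$ be the values of $d$ just to the left and right of $J$, where these exist. We compare the affected terms of $2Q$.

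*Case $J=(z_1,z_2)$ with $0<z_1<z_2<\infty$.* The first piece inside $J$ is $s(x-z_1)$ with $s<0$, so its value of $d$ is $d'=s(1+z_1)<0$. Similarly, the last piece has $d''>0$. The old terms are at least
$$|d_--d'|+|d'|+|d''|+|d''-d_+|\ge|d_-|+|d_+|,$$
and the right-hand side is the sum of the new terms.

*Case $J$ bounded with left endpoint $0$.* The variation of $G$ over $J$ is at least $|c_0|$. The old terms are at least $|s_0|+|c_0|+|d_+-d_0|\ge|d_+|$, which is the new term.

*Case $J=(z,\infty)$ with $z>0$.* The variation of $G$ over $J$ is at least $|s_q|$. The old terms are at least $|d_--d_q|+|c_q|+|s_q|\ge|d_-|$, which is the new term.

In the remaining case the new function is zero. ∎

*Proof of Theorem 3.* By Lemma 5 and induction over the neurons, every network satisfies
$$P^{\mathrm b}(\theta)\ge Q(f_\theta-b_L)\ge V^{\mathrm b}(f_\theta).$$
Let $g$ be bounded, and extend it by a constant to the left of $0$. Its run decomposition (2) has bounded intervals, and it gives
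$$V^{\mathrm b}(g)=\sum_j|v_j|\,w(a_j,b_j),\qquad w(a,b)=\frac{2+a+b+|(a,b)\cap[0,1]|}2 .$$
Here $w(a,b)=1+b$ if $b\le1$, and $w(a,b)>2$ otherwise.

(i) All $b_j$ are at most $1$. The network $\sigma(b-a-\sigma(x-a))$ has $P^{\mathrm b}=(b-a)+(1+a)=1+b$. So the construction of Lemma 3 attains $V^{\mathrm b}(g)$.

(ii) Let $g$ be a bounded interpolator, and let $\varepsilon_k$ be the label at $\beta_k$. For each gap,
$$2\le\varepsilon_k\bigl(g(\beta_k)-g(\alpha_k)\bigr)\le\sum_{j:\,\operatorname{sgn}v_j=\varepsilon_k}|v_j|\,\bigl|(a_j,b_j)\cap[\alpha_k,\beta_k]\bigr|. \tag{5}$$
A run contributes to at most one gap, since it cannot contain a whole gap of the opposite direction.

The map $z\mapsto(z-\alpha_k)/(1+z)$ is strictly increasing. Hence each contributing run $(a,b)$ satisfies
$$\frac{1+\beta_k}{\beta_k-\alpha_k}\,\bigl|(a,b)\cap[\alpha_k,\beta_k]\bigr|\le1+\min\{b,\beta_k\}\le w(a,b),$$
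with equality throughout only if $a\le\alpha_k$ and $b=\beta_k$.

Multiply (5) by $(1+\beta_k)/(\beta_k-\alpha_k)$ and sum over $k$. This gives $V^{\mathrm b}(g)\ge\sum_km_k(1+\beta_k)$. By (i), the connect-the-dots function attains the bound.

At equality, $g$ is switch hugging. Moreover, every run contains a gap of its own direction and ends where that gap ends. Runs of opposite directions are disjoint, so no run enters the preceding gap. Hence $g$ is affine on each gap, constant after $\beta_r$, and monotone on each intermediate segment. Its values at the two ends of such a segment agree, so it is constant there. ∎

## F Proofs for weight decay

Let $F(\theta)=\prod_l\|W_l\|_F$. For a scalar output, with absolute values taken entrywise,
$$P(\theta)=|W_L|\cdots|W_1|\le F(\theta)\le\bigl(2R(\theta)/L\bigr)^{L/2}. \tag{6}$$
Rescaling the layers to equal norms, and the biases accordingly, preserves $f_\theta$, $P$ and $F$. It turns the last inequality into an equality.

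**Lemma 6.** *Let*
$$h(x)=A\Bigl(\sum_j\rho_j\,\sigma(x-u_j)-\sum_l\nu_l\,\sigma(x-t_l)\Bigr),$$
*where $A>0$, $\rho$ and $\nu$ are probability vectors, and $u_j\le t_l$ for all $j,l$. Then $h$ has a depth-three representation in which each weight matrix has Frobenius norm $A^{1/3}$.*

*Proof.* The function $U(x)=\sum_j\rho_j\sigma(x-u_j)$ is nondecreasing, and has slope $1$ to the right of each $t_l$. Therefore
$$\sigma\bigl(U(t_l)-U(x)\bigr)=U(t_l)-U(x)+\sigma(x-t_l).$$
Up to a constant, $h$ thus equals $-A\sum_l\nu_l\,\sigma(U(t_l)-U(x))$. With suitable biases, this is computed by the weights
$$(W_1)_j=\sqrt{\rho_j},\qquad(W_2)_{lj}=-\sqrt{\nu_l\rho_j},\qquad(W_3)_l=-A\sqrt{\nu_l}.$$
Their norms are $1$, $1$ and $A$. Rescaling finishes the proof. ∎

*Proof of Theorem 4.* The lower bounds follow from (6) and Theorems 1 and 2.

Let $g$ be bounded and nonconstant, and write $V=V(g)$. The slope changes $\kappa_g$ are supported on finite points and have absolute mass $2V$. Divide them into the leftmost $V$ units and the rightmost $V$ units, splitting one kink if necessary.

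Let the left part have positive mass $A$ and negative mass $B=V-A$. The total mass of each sign is $V$. So the right part has negative mass $A$ and positive mass $B$. It follows that $g=\mathrm{const}+h_1-h_2$, where $h_1$ and $h_2$ are as in Lemma 6 with masses $A$ and $B$. A term of mass zero is omitted.

Place the two networks side by side. Each layer then has squared norm
$$A^{2/3}+B^{2/3}\le2^{1/3}V^{2/3},$$
so $F\le\sqrt2\,V$. For $L>3$, add a constant to make $g$ nonnegative, pass it through $L-3$ single neurons with unit outgoing weights, and subtract the constant. This preserves $F$. After rescaling, $R\le\frac L2(\sqrt2\,V)^{2/L}$.

For a dataset, apply this to the connect-the-dots function, which has $V=M$. It has at most $2r$ kinks, so hidden widths $2r$ suffice.

For $r=1$, the ramp of Lemma 3 has $F=M$. For $r=2$, the connect-the-dots function is, up to sign,
$$\sigma\bigl(2-m_1\sigma(\beta_1-x)-m_2\sigma(x-\alpha_2)\bigr)-1 .$$
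Using weights of magnitude $\sqrt{m_k}$ in the first two layers gives $F=m_1+m_2=M$. In both cases the lower bound is attained at every depth $L\ge3$. By (6), every minimizer then has $P(\theta)\le M$, and Theorem 1(ii) applies. ∎

## G Counterexamples with the skip connection

*Proof of Theorem 5.* Put
$$M_2=\sum_{k=1}^{r-1}(m_k+m_{k+1})=2M-m_1-m_r .$$
Every interpolator has slopes of alternating signs in the gaps, with magnitudes at least $m_k$. Hence every two-layer interpolator with a free skip connection has path norm at least $M_2$.

The function $g^\star$ of Appendix C has $r-1$ kinks, of magnitudes $m_k+m_{k+1}$. Represent it using the skip connection and $r-1$ first-layer neurons, each with incoming and outgoing weights of equal magnitude. Feed their weighted sum through one neuron in each later hidden layer, with unit outgoing weights, and set all other weights to zero.

Choose the biases so that every preactivation in the hidden layers $2,\dots,L-1$ is strictly positive on $[x_1,x_n]$, and compensate in the output bias. Then rescale the layers to equal norms. The resulting interpolator $\theta^\star$ has
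$$P(\theta^\star)=M_2,\qquad R(\theta^\star)=\frac L2M_2^{2/L}.$$

For all $\theta$ near $\theta^\star$, those preactivations remain positive at the training inputs. On these inputs, $\theta$ agrees with a two-layer network that has hidden weights $W_1$, output weights $W_L\cdots W_2$, and a skip connection. If $\theta$ interpolates, then
$$P(\theta)\ge|W_L\cdots W_2|\,|W_1|\ge M_2 .$$
By (6), also $R(\theta)\ge\frac L2M_2^{2/L}$. So $\theta^\star$ is a local minimizer of both objectives.

For $r\ge3$ we have $M_2>M$, so $\theta^\star$ is suboptimal for $P$ by Theorem 1. If $m_1+m_r<(2-\sqrt2)M$, then $M_2>\sqrt2\,M$, and it is suboptimal for $R$ by Theorem 4. Both better networks fit within the given widths. ∎
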